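\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\sft}{\operatorname{sftmx}}
\newcommand{\NLL}{\mathrm{NLL}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OC}{\mathrm{OC}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Yt}{\tilde{Y}}
\newcommand{\Yh}{\hat{Y}}
\newcommand{\Ph}{\hat{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{When Does Label Noise Make a Classifier Under-Confident?}
\author{Claude}
\date{Autonomous unpublished manuscript}
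\maketitle

\begin{abstract}
Networks trained on noisy labels are often less confident than they are accurate. We determine when this is guaranteed, for class-conditional noise with an invertible transition matrix $T$. Consider any network whose last layer is stationary for the population cross-entropy on the noisy labels. We prove that all such networks, on all data distributions, are under-confident in the sense of temperature scaling if and only if $T$ is doubly stochastic and the off-diagonal entries of $T^{-1}$ are nonpositive. Such noise is a random walk on the labels stopped at an exponential time, and the under-confidence equals the entropy production of the walk. For every other invertible $T$, the optimal temperature can be arbitrarily large. The same condition decides whether every classifier that is calibrated on the noisy labels has a clean reliability diagram on or above the diagonal. For these calibrated classifiers, under-confidence in the temperature sense needs less. It is guaranteed under symmetric noise exactly when $T$ is positive definite, and under all doubly stochastic noise up to flip rate $1/e$, the best constant valid for every number of classes. We also treat class-dependent noise rates. For a weight-decayed last layer on fixed bounded features, we find the order of the worst-case sample size at which noise overtakes overfitting.
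\end{abstract}

\section{Introduction}

The direction of a calibration error matters in safety-critical systems. A diagnostic model that understates its accuracy sends too many patients to a specialist, while one that overstates it sends too few. Training labels are rarely perfect, so one would like to know in which direction their errors push a model.

Zhao, Chen and Oymak \cite{zco} observed that label noise makes deep networks under-confident, reversing the over-confidence seen on clean data \cite{guo}. They also found that small datasets push in the opposite direction, and that when only some classes are noisy the clean classes remain over-confident. Their explanation of the noise effect is a calculation for a linear classifier with two classes and two possible inputs.

This leaves open whether the effect is a general law. The usual intuition is that noise flattens the class probabilities and the network learns the flattened ones. Both steps are doubtful. Structured noise can reorder the classes, and a network with imperfect features does not learn the noisy class probabilities. We show that there is nevertheless a law that holds for every architecture and every data distribution, and we identify exactly the noise for which it holds. Throughout, the noise is class-conditional and its matrix $T$ is invertible. Our contributions are the following.

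\vspace{3pt}
\noindent$\bullet$ {\bf A characterization of the noise.}\\
\emph{Arbitrary networks:} Suppose only that the last layer is stationary for the noisy population loss. Under-confidence in the temperature sense is guaranteed if and only if $T$ is doubly stochastic and $T^{-1}$ has no positive off-diagonal entry. Otherwise the optimal temperature is unbounded, however small the noise (Theorem \ref{thm main}).\\
\emph{Calibrated classifiers:} If the classifier is calibrated on the noisy labels, the same condition characterizes under-confidence at every confidence level. In the temperature sense, the condition for symmetric noise is positive definiteness, and general doubly stochastic noise has a sharp threshold at flip rate $1/e$ (Theorem \ref{thm cal}).

\vspace{3pt}
\noindent$\bullet$ {\bf Noise against sample size.} For symmetric noise that meets the first condition, the law persists, on average and up to a step-size term, along one-pass SGD with arbitrary learned bounded features (Theorem \ref{thm sgd}). For fixed bounded features, weight decay $\lambda$ and a nontrivial signal, the worst-case sample size needed for under-confidence has order $1/(\lambda(\tau+\lambda))$. Here $\tau$ is the noise across the least corrupted split of the classes (Theorem \ref{thm size}).

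\vspace{3pt}
\noindent$\bullet$ {\bf Heterogeneous noise.} Under the class-wise noise of \cite{zco}, calibrated classifiers are always under-confident on a predicted class exactly when its noise odds are at least the average. They are always over-confident on it exactly when it is clean. For arbitrary networks, the law is restored by rescaling the logits around a positive stationary distribution of the noise (Section \ref{sec hetero}).

\subsection{Related Works}

The closest work is \cite{zco}. Olmin and Lindsten \cite{olmin} show that proper and noise-robust losses do not ensure calibration under label noise. Recent experiments find under-confidence under both uniform and confusable-pair noise \cite{khan}. Einbinder et al.~\cite{einbinder} give conditions under which conformal sets calibrated on noisy labels are conservative, and \cite{penso,hanada} study calibration from noisy validation labels. We are not aware of an earlier necessary and sufficient condition on $T$ for under-confidence.

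Sharp results on the sign of miscalibration concern the sample size, in linear or random-feature models with Gaussian data \cite{bai,clarte,lyu}. For general models, optimality of a proper loss bounds the calibration error on the training distribution \cite{liu,blasiok}. Our question concerns the sign on a different distribution, the clean one.

We use several known ideas. Passing from noisy to clean expectations through $T^{-1}$ is the backward correction of \cite{natarajan,patrini}. Our three-input counterexample is in the spirit of Long and Servedio \cite{long}. The matrices that we find are inverse $M$-matrices, whose link to random walks and maximum principles is classical \cite{dms}. Entropy production is the quantity in modified log-Sobolev inequalities \cite{bobkov}. Theorem \ref{thm cal} is an entropy-gain inequality, related to but different from that of \cite{bdw}. One step of its proof is the bound of diversity by magnitude \cite{leinster}, and the constant $1/e$ is the one known for optimal inputs to binary channels \cite{majani}. The finite-sample upper bounds use algorithmic stability \cite{bousquet,hardt} and a norm balance for SGD as in \cite{yaida}.

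\section{Problem Setup}

A clean example $(X,Y)$ has an arbitrary distribution, with $Y\in\{1,\dots,K\}$ and $K\geq2$. A classifier is a logit map $f(x)\in\R^K$ with $\E\|f(X)\|<\infty$. It outputs probabilities $p=\sft(f(X))$, a most probable class $\Yh$ and a confidence $\Ph=p_{\Yh}$. We write $e_k$ for the basis vectors, $\one_A$ for the indicator of a set of classes, and $u=\one/K$. Logarithms act entrywise. Norms are Euclidean for vectors, Frobenius for weights and gradients, and spectral for $K\times K$ matrices.

\vspace{3pt}
\noindent{\bf Noise:} The training label $\Yt$ obeys $\Pro(\Yt=j\mid Y=k,X)=T_{kj}$. We always assume that $T$ is invertible, which holds if every \emph{flip rate} $1-T_{kk}$ is below $1/2$. Set
\[
M=T^{-1}=I+L,\qquad a_{kj}=-L_{kj}\quad(k\neq j).
\]
Note that $L\one=0$. The noise is \emph{balanced} if $T$ is doubly stochastic. Its \emph{bottleneck} is
\[
\tau=\min_{\emptyset\neq A\subsetneq\{1,\dots,K\}}\ \sum_{k\in A,\,j\notin A}T_{kj}.
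\]

\noindent{\bf Models:} A network $f(x)=W\phi(x)+b$ with integrable features $\phi$ is \emph{fitted} if the gradient of its noisy population loss $-\E\log p_{\Yt}$ with respect to the last layer vanishes:
\begin{align}
\E[(p-e_{\Yt})\phi(X)^\top]=0,\qquad \E[p-e_{\Yt}]=0.\label{fitted}
\end{align}
Nothing else is assumed about $\phi$. This covers every local minimum and saddle point of any architecture with an affine last layer, however badly it approximates the data. A classifier is \emph{noisy-calibrated} if $\E[e_{\Yt}\mid f(X)]=p$. The noisy posterior is one example.

\vspace{3pt}
\noindent{\bf Confidence:} We use two notions, both evaluated on clean labels. The reliability diagram compares $\Pro(Y=\Yh\mid\Yh,\Ph)$ with $\Ph$. Temperature scaling \cite{guo} minimizes the clean loss $\NLL(f)=-\E\log p_Y$ over the multiples $\alpha f$, where $1/\alpha$ is the temperature.

\begin{definition}[Over-confidence]
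The over-confidence of $f$ is
\[
\OC(f)=\frac{d}{d\alpha}\NLL(\alpha f)\Big|_{\alpha=1}=\E\ip{p-e_Y}{f(X)}.
\]
\end{definition}

This is the loss that the model incurs minus the loss that it predicts for itself, namely its entropy. Since $\NLL(\alpha f)$ is convex in $\alpha$, a temperature above $1$ improves the model if and only if $\OC(f)>0$. When we say that a model is guaranteed to be under- or over-confident, in either sense, equality is allowed.

\section{Model Confidence under Label Noise}

\subsection{The Role of the Noise Matrix}

\begin{definition}[Random-walk noise]
$T$ is random-walk noise if $a_{kj}\geq0$ for all $k\neq j$.
\end{definition}

In this case $-L$ generates a Markov chain that jumps from $k$ to $j$ at rate $a_{kj}$, and $T=\int_0^\infty e^{-t}e^{-tL}dt$. The noisy label is the position of this walk, started at the true label, at an independent exponential time. Define
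\[
\Ec(f)=\E\ip{p}{Lf(X)}=\E\sum_{k\neq j}a_{kj}\,p_k\log\frac{p_k}{p_j}.
\]
This is the \emph{entropy production}: the rate at which the entropy of the prediction grows when the walk is started from it. It depends only on $T$ and the outputs of the model.

\begin{theorem}\label{thm main}
Let $T$ be invertible.
\begin{enumerate}
\item[(a)] Suppose $T$ is balanced random-walk noise. On every distribution, every fitted network obeys
\[
\OC(f)=-\Ec(f)\leq-\frac{\tau}{K^3}\E\KL(p\|u)\leq0.
\]
Every noisy-calibrated classifier obeys $\Pro(Y\in A\mid f(X))\geq\sum_{k\in A}p_k$ whenever $A$ consists of its $m$ most probable classes. In particular $\Pro(Y=\Yh\mid\Yh,\Ph)\geq\Ph$.
\item[(b)] Suppose $T$ is not balanced random-walk noise. For every $\alpha\in(0,1]$ there are a distribution on at most three inputs and a fitted network with one scalar feature such that $\OC(\alpha f)>0$. There are also a distribution and a noisy-calibrated classifier whose confidence exceeds its clean accuracy.
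\end{enumerate}
\end{theorem}

There is thus no intermediate case. Either no fitted network benefits from a temperature above $1$, or some remain over-confident at any prescribed temperature. Part (b) concerns the size of the temperature; the loss at stake in its examples can be small. The condition is easy to check for the common noise models.

\vspace{3pt}
\noindent{\bf Uniform noise} replaces the label by a uniform one with probability $\rho<1$. Here $L=\frac{\rho}{1-\rho}(I-\one\one^\top/K)$, so every fitted network has
\[
\OC(f)=-\frac{\rho}{1-\rho}\,\E\big[\KL(p\|u)+\KL(u\|p)\big].
\]

\noindent{\bf Hierarchical noise} resamples the label within its superclass at a random level of a taxonomy. Then $T=\sum_{l\geq0} w_l\Pi_l$, where $\Pi_0=I$, $w_0>0$ and the $\Pi_l$ average over successively coarser partitions. With $c_l=w_0+\dots+w_l$ one has $M=c_0^{-1}I-\sum_{l\geq1}(c_{l-1}^{-1}-c_l^{-1})\Pi_l$, so part (a) applies.

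\vspace{3pt}
\noindent{\bf Pair-flip noise} \cite{han} sends $k$ to $k+1$ modulo $K$ with probability $\varepsilon\in(0,1/2)$. For random-walk noise, $T_{kj}>0$ and $T_{jl}>0$ force $T_{kl}>0$. Hence pair flips fall under part (b) at every rate when $K\geq3$. For instance, let $K=3$ and $\varepsilon=0.4$. The posterior $(0.7,0.3,0)$ becomes $(0.42,0.46,0.12)$, which has confidence $0.46$ and clean accuracy $0.30$.

\vspace{3pt}
In the two-point model of \cite{zco}, the confidence equals the probability that a label is correct. Under uniform noise this value is a ceiling for all fitted networks.

\begin{proposition}\label{prop ceiling}
Under uniform noise of rate $\rho\in(0,1)$, every fitted network has $\E\Ph\leq1-\rho+\rho/K$.
\end{proposition}

\subsection{The Role of the Model Quality}

The three-input network in Theorem \ref{thm main}(b) fits the noisy posterior poorly. If the model is calibrated on the noisy labels, many more noise matrices guarantee $\OC(f)\leq0$.

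\begin{theorem}\label{thm cal}
Call an invertible $T$ \emph{safe} if $\OC(f)\leq0$ for every distribution and every noisy-calibrated $f$.
\begin{enumerate}
\item[(a)] Every safe $T$ is balanced.
\item[(b)] A symmetric $T$ is safe if and only if it is positive definite.
\item[(c)] Every balanced $T$ whose flip rates are at most $1/e$ is safe.
\item[(d)] For every $\varepsilon\in(1/e,1/2)$, pair-flip noise of rate $\varepsilon$ is not safe once $K$ is large enough.
\end{enumerate}
\end{theorem}

In terms of the Shannon entropy $H$, safety says that
\[
H(T^\top\eta)-H(\eta)\geq\KL(\eta\,\|\,T^\top\eta)\qquad\text{for every probability vector }\eta.
\]
The uncertainty that the noise adds must cover the error that it introduces. By (d), this can fail while every label is still more likely to be right than wrong. It already fails for the benchmark setting of \cite{han}, with ten classes and pair flips at rate $0.45$, when $\eta\propto(1,2,\dots,10)$.

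\subsection{The Role of the Training Time and the Sample Size}

We now replace \eqref{fitted} by actual training. Let $f=W\phi$, where $\phi$ takes values in the unit ball of a Hilbert space of any dimension. A bias can be absorbed into $\phi$. Write $\Ec_n$ for $\Ec$ averaged over the inputs of $n$ i.i.d.\ training examples, and put $\kappa=3(1+2\log K+\|M\|)$.

\begin{theorem}\label{thm sgd}
Let $T$ be symmetric random-walk noise. Train the last layer of $f_t=W_t\phi_t$ by SGD on the noisy cross-entropy, with $W_1=0$ and step size $\gamma\leq4$.
\begin{enumerate}
\item[(a)] If each step uses a fresh example, and $\phi_t$ depends in any way on the earlier examples, then
\[
\frac1N\sum_{t=1}^N\E\OC(f_t)\leq\gamma\|M\|-\frac1N\sum_{t=1}^N\E\Ec(f_t).
\]
\item[(b)] If $\phi$ is fixed, and each step draws independently and uniformly from $n$ training examples, then
\[
\frac1N\sum_{t=1}^N\E\OC(f_t)\leq\gamma\|M\|+\frac{\kappa\gamma N}{n}-\frac1N\sum_{t=1}^N\E\Ec_n(f_t).
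\]
\end{enumerate}
\end{theorem}

Part (a) allows the hidden layers to be trained by any method. Part (b) quantifies the role that \cite{zco} attribute to early stopping. Take a small uniform noise rate $\rho$ and predictions that stay away from $u$ on average. Then the run is under-confident on average as long as $\gamma\lesssim\rho$ and the training time $\gamma N$ is below a constant times $\rho n$, the order of the number of corrupted labels.

With weight decay we can locate the transition from both sides. Let $\hat f=\hat W\phi$, where $\phi$ is fixed and $\hat W$ minimizes the average noisy cross-entropy on the training set plus $\frac\lambda2\|W\|^2$. Measure the signal available to this model by
\[
J=\log K-\inf_W\Big\{-\E\log\sft(W\phi(X))_{\Yt}+\frac\lambda2\|W\|^2\Big\}\geq0.
\]

\begin{theorem}\label{thm size}
Let $T$ be balanced random-walk noise.
\begin{enumerate}
\item[(a)] For every distribution, every $\phi$ and every $\lambda>0$,
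\[
\E\OC(\hat f)\leq\frac{\kappa}{\lambda n}-\frac{\tau J}{K^3}-\frac{\lambda J^2}{2}.
\]
\item[(b)] There are $c,C>0$, depending only on $K$ and an upper bound on $\|M\|$, with the following property. Whenever $1/n\leq\lambda\leq1$, some distribution and $\phi$ have $J\geq c$ and
\[
\E\OC(\hat f)\geq\frac{c}{\lambda n}-C(\tau+\lambda).
\]
\end{enumerate}
\end{theorem}

Put $n_\star=1/(\lambda(\tau+\lambda))$ and consider the tasks with $J\geq c$. All of them give under-confident models in expectation once $n$ exceeds a constant multiple of $n_\star$. Some give over-confident models when $n$ lies between $1/\lambda$ and a small multiple of $n_\star$. The relevant noise level is the bottleneck $\tau$ rather than the total flip rate. For example, noise confined within superclasses has $\tau=0$, and it does not lower the order of $n_\star$.

\section{Model Confidence under Heterogeneous Noise}\label{sec hetero}

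When classes are corrupted at different rates, $T$ is typically unbalanced. Temperature scaling shrinks predictions toward $u$, while the noise pulls them toward its own stationary distribution. This suggests moving the center. For a positive probability vector $\pi$, define
\[
\OC_\pi(f)=\frac{d}{d\alpha}\NLL\big(\log\pi+\alpha(f-\log\pi)\big)\Big|_{\alpha=1}=\E\ip{p-e_Y}{f(X)-\log\pi}.
\]
Note that $\OC_u=\OC$.

\begin{theorem}\label{thm anchor}
Let $T$ be invertible and $\pi$ positive. Every fitted network obeys
\begin{align}
\OC_\pi(f)=-\E\sum_{k\neq j}a_{kj}\,p_k\log\frac{p_k/\pi_k}{p_j/\pi_j}.\label{identity}
\end{align}
Moreover, $\OC_\pi(f)\leq0$ for all distributions and fitted networks if and only if $T$ is random-walk noise and $T^\top\pi=\pi$.
\end{theorem}

In the experiments of \cite{zco}, a label of class $k$ is replaced by a uniform label with a probability $\rho_k$ that depends on the class.

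\begin{corollary}\label{cor class}
Let $T_{kj}=(1-\rho_k)1_{\{k=j\}}+\rho_k/K$ with $\rho_k\in[0,1)$, and set $o_k=\rho_k/(1-\rho_k)$.
\begin{enumerate}
\item[(a)] $\Pro(Y=k\mid\Yh=k,\Ph)\geq\Ph$ for all noisy-calibrated classifiers if and only if $o_k\geq\frac1K\sum_jo_j$.
\item[(b)] $\Pro(Y=k\mid\Yh=k,\Ph)\leq\Ph$ for all noisy-calibrated classifiers if and only if $\rho_k=0$.
\item[(c)] If all $\rho_k>0$, every fitted network has $\OC_\pi(f)\leq0$ for $\pi_k\propto1/\rho_k$.
\end{enumerate}
\end{corollary}

Suppose that half of the classes share one noise rate and the rest are clean. By (a) and (b), the noisy classes are under-confident and the clean ones are over-confident, without any overfitting. This is the pattern reported in \cite{zco}, although their plots group examples by the true class and we group by the predicted class. By (c), the direction $f_k+\log\rho_k$ never increases the clean loss to first order. It sharpens the logits and also shifts them toward the noisier classes. Vector scaling \cite{guo} can follow this direction, whereas a temperature alone generally cannot.

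\section{Conclusions}

Among invertible class-conditional noise matrices, the balanced random walks are exactly those that make every fitted network under-confident, and the size of the effect is their entropy production. The same matrices govern the reliability diagrams of calibrated classifiers. With a finite sample and a weight-decayed last layer, the bottleneck of the noise determines the worst-case point at which this effect outweighs overfitting.

Our results do not cover instance-dependent noise, or features learned over many passes through the data. We also have not characterized the non-symmetric safe matrices of Theorem \ref{thm cal} above flip rate $1/e$.

\begin{thebibliography}{99}\small
\bibitem{bai} Y.~Bai, S.~Mei, H.~Wang, and C.~Xiong. Don't just blame over-parametrization for over-confidence: Theoretical analysis of calibration in binary classification. \emph{ICML}, 2021.
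\bibitem{blasiok} J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran. When does optimizing a proper loss yield calibration? \emph{NeurIPS}, 2023.
\bibitem{bobkov} S.~Bobkov and P.~Tetali. Modified logarithmic Sobolev inequalities in discrete settings. \emph{J. Theoret. Probab.}, 2006.
\bibitem{bousquet} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem{bdw} F.~Buscemi, S.~Das, and M.~Wilde. Approximate reversibility in the context of entropy gain, information gain, and complete positivity. \emph{Phys. Rev. A}, 2016.
\bibitem{clarte} L.~Clart\'e, B.~Loureiro, F.~Krzakala, and L.~Zdeborov\'a. On double-descent in uncertainty quantification in overparametrized models. \emph{AISTATS}, 2023.
\bibitem{dms} C.~Dellacherie, S.~Mart\'inez, and J.~San Mart\'in. \emph{Inverse $M$-Matrices and Ultrametric Matrices}. Springer, 2014.
\bibitem{einbinder} B.-S.~Einbinder, S.~Feldman, S.~Bates, A.~Angelopoulos, A.~Gendler, and Y.~Romano. Label noise robustness of conformal prediction. \emph{JMLR}, 2024.
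\bibitem{guo} C.~Guo, G.~Pleiss, Y.~Sun, and K.~Weinberger. On calibration of modern neural networks. \emph{ICML}, 2017.
\bibitem{han} B.~Han et al. Co-teaching: Robust training of deep neural networks with extremely noisy labels. \emph{NeurIPS}, 2018.
\bibitem{hanada} K.~Hanada and F.~Futami. Noisy-label calibration with multiple unreliable labels. arXiv:2610.19543, 2026.
\bibitem{hardt} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem{khan} M.~N.~Khan and A.~A.~Misri. How many LLM-labelled rows does a decision encoder need, and how wrong can the labels be? arXiv:2611.16498, 2026.
\bibitem{leinster} T.~Leinster and M.~Meckes. Maximizing diversity in biology and beyond. \emph{Entropy}, 2016.
\bibitem{liu} L.~T.~Liu, M.~Simchowitz, and M.~Hardt. The implicit fairness criterion of unconstrained learning. \emph{ICML}, 2019.
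\bibitem{long} P.~Long and R.~Servedio. Random classification noise defeats all convex potential boosters. \emph{Machine Learning}, 2010.
\bibitem{lyu} J.~Lyu, K.~Zhou, and Y.~Zhong. A statistical theory of overfitting for imbalanced classification. arXiv:2502.11323, 2025.
\bibitem{majani} E.~Majani and H.~Rumsey. Two results on binary-input discrete memoryless channels. \emph{ISIT}, 1991.
\bibitem{natarajan} N.~Natarajan, I.~Dhillon, P.~Ravikumar, and A.~Tewari. Learning with noisy labels. \emph{NeurIPS}, 2013.
\bibitem{olmin} A.~Olmin and F.~Lindsten. Robustness and reliability when training with noisy labels. \emph{AISTATS}, 2022.
\bibitem{patrini} G.~Patrini, A.~Rozza, A.~Menon, R.~Nock, and L.~Qu. Making deep neural networks robust to label noise: A loss correction approach. \emph{CVPR}, 2017.
\bibitem{penso} C.~Penso. Confidence calibration of deep learning systems. arXiv:2608.12100, 2026.
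\bibitem{yaida} S.~Yaida. Fluctuation-dissipation relations for stochastic gradient descent. \emph{ICLR}, 2019.
\bibitem{zco} Y.~Zhao, J.~Chen, and S.~Oymak. On the role of dataset quality and heterogeneity in model confidence. arXiv:2002.09831, 2020.
\end{thebibliography}

\appendix

\section{Proofs of Main Theorems}

\subsection{Preliminaries}

Since $\E[e_{\Yt}\mid X,Y]=T^\top e_Y$, every integrable $g(X)\in\R^K$ obeys
\begin{align}
\E\ip{e_Y}{g(X)}=\E\ip{e_{\Yt}}{Mg(X)}.\label{backward}
\end{align}
For the same reason, if $f$ is noisy-calibrated and $\eta=\E[e_Y\mid f(X)]$, then
\begin{align}
p=T^\top\eta,\qquad \eta=p+L^\top p,\qquad \OC(f)=\E\ip{p-\eta}{\log p}.\label{calibrated}
\end{align}
Conversely, let $\eta$ be any positive probability vector. Then $T^\top\eta$ is positive because $T$ has no zero column. On a single input with clean posterior $\eta$, the classifier $f=\log(T^\top\eta)$ is both fitted and noisy-calibrated. We call this the \emph{one-input example} of $\eta$.

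\begin{lemma}\label{lem flow}
Let $T$ be balanced random-walk noise. Let $p$ be a positive probability vector with sorted entries $p_{(1)}\geq\dots\geq p_{(K)}$, and let $A_m$ index the first $m$ of them. Then
\[
\ip{p}{L\one_{A_m}}\geq\tau\,(p_{(m)}-p_{(m+1)})\quad(1\leq m<K),\qquad \ip{p}{L\log p}\geq\frac{\tau}{K^3}\KL(p\|u).
\]
Also, $\ip{v}{Mv}\geq\|v\|^2$ for all $v\in\R^K$.
\end{lemma}

\begin{proof}
The rows and columns of $L$ sum to zero. Hence $\ip{v}{Lv}=\frac12\sum_{k\neq j}a_{kj}(v_k-v_j)^2\geq0$, which is the last claim. It also follows that the total rates out of and into any set $A$ agree:
\[
\Phi(A):=\sum_{k\in A,\,j\notin A}a_{kj}=\sum_{k\in A,\,j\notin A}a_{jk}.
\]
The vector $L^\top\one_A$ is nonpositive off $A$. On $A$ it is nonnegative and sums to $\Phi(A)$. Since $I-T=LT$ and $T\one_A$ has entries in $[0,1]$, every proper nonempty $A$ has
\[
\tau\leq\ip{\one_A}{(I-T)\one_A}=\ip{L^\top\one_A}{T\one_A}\leq\Phi(A).
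\]
The first claim now follows from
\[
\ip{p}{L\one_{A_m}}=\sum_{k\in A_m,\,j\notin A_m}(a_{kj}p_k-a_{jk}p_j)\geq\Phi(A_m)(p_{(m)}-p_{(m+1)}).
\]
Up to a multiple of $\one$, we have $\log p=\sum_{m<K}(\log p_{(m)}-\log p_{(m+1)})\one_{A_m}$. Each coefficient is at least $p_{(m)}-p_{(m+1)}$. Therefore
\[
\ip{p}{L\log p}\geq\tau\sum_{m<K}(p_{(m)}-p_{(m+1)})^2\geq\frac{\tau}{K}(p_{(1)}-p_{(K)})^2.
\]
Finally, $\KL(p\|u)\leq K\|p-u\|^2\leq K^2(p_{(1)}-p_{(K)})^2$.
\end{proof}

\subsection{Proof of Theorems \ref{thm main} and \ref{thm anchor}}

\begin{proof}
We treat fitted networks for a general $\pi$. Theorem \ref{thm main} uses the case $\pi=u$.

\vspace{3pt}
\noindent{\bf The identity.} Let $g=f-\log\pi$. The map $Mg$ is affine in $\phi$, so \eqref{fitted} gives $\E\ip{p-e_{\Yt}}{Mg}=0$. By \eqref{backward}, $\E\ip{e_Y}{g}=\E\ip{p}{Mg}$. Hence
\begin{align}
\OC_\pi(f)=\E\ip{p}{g}-\E\ip{p}{Mg}=-\E\ip{p}{Lg}.\label{identity2}
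\end{align}
Since $(Lg)_k=\sum_{j\neq k}a_{kj}(g_k-g_j)$, this is \eqref{identity}.

\vspace{3pt}
\noindent{\bf Sufficiency.} Suppose that all $a_{kj}\geq0$ and $T^\top\pi=\pi$, so that $L^\top\pi=0$. Put $h_k=p_k/\pi_k$. From $x\log(x/y)\geq x-y$ we get
\[
\sum_{k\neq j}a_{kj}\pi_kh_k\log\frac{h_k}{h_j}\geq\sum_{k\neq j}a_{kj}\pi_k(h_k-h_j)=\ip{\pi}{Lh}=0.
\]
Thus $\OC_\pi(f)\leq0$. For $\pi=u$, Lemma \ref{lem flow} gives the quantitative bound. For a noisy-calibrated classifier, \eqref{calibrated} gives
\[
\Pro(Y\in A_m\mid f(X))-\sum_{k\in A_m}p_k=\ip{p}{L\one_{A_m}},
\]
which is nonnegative by the same lemma. This proves Theorem \ref{thm main}(a).

\vspace{3pt}
\noindent{\bf Necessity for fitted networks.} Fix $\alpha\in(0,1]$. When the condition fails, we construct a fitted network $f=\log\pi+g$ with
\[
D_\alpha:=\E\ip{\sft(\log\pi+\alpha g)-e_Y}{g}>0.
\]
This suffices, since $D_1=\OC_\pi(f)$, and $\alpha D_\alpha=\OC(\alpha f)$ when $\pi=u$.

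If $T^\top\pi\neq\pi$, take the one-input example of $\eta=\pi$. Then $g$ is not a multiple of $\one$, so $D_\alpha$ is strictly increasing in $\alpha$. As $D_0=0$, we are done.

Otherwise $L^\top\pi=0$ and $L_{kj}>0$ for some $k\neq j$. Let $w=\theta e_k-e_j$, with $\theta>0$ so small that $(Lw)_k<0$. Put $p^t=\sft(\log\pi+tw)$. The unique largest entry of $w$ is $w_k$, so $p^t\to e_k$ as $t\to\infty$. We can therefore fix $R>1$ such that
\[
\beta:=-\ip{p^R}{Lw}+\ip{p^{\alpha R}-p^R}{w}>0.
\]
For small $s>0$ let $\delta=s^{3/2}$. The input is its own scalar feature. It equals $R$ with probability $\delta$, and each of $\pm s$ with probability $(1-\delta)/2$. Define
\[
q(R)=\pi,\qquad q(\pm s)=p^{\pm s}+\frac{\delta}{1-\delta}\Big(1\pm\frac Rs\Big)(p^R-\pi),\qquad \eta(x)=M^\top q(x).
\]
Each $\eta(x)$ sums to one and tends to $M^\top\pi=\pi$ as $s\to0$. So for small $s$ these are valid clean posteriors, and the noisy posteriors are the $q(x)$. Direct substitution gives
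\[
\E[p^X-q(X)]=0,\qquad \E[(p^X-q(X))X]=0.
\]
Thus $f(x)=\log\pi+xw$ is fitted. By \eqref{identity2},
\[
D_\alpha=\E\Big[X\big(-\ip{p^X}{Lw}+\ip{p^{\alpha X}-p^X}{w}\big)\Big].
\]
At $X=\pm s$ the inner bracket is $O(s)$, because $p^0=\pi$ and $\ip{\pi}{Lw}=0$. Hence $D_\alpha=s^{3/2}R\beta+O(s^2)$, which is positive for small $s$.

\vspace{3pt}
\noindent{\bf Necessity for reliability diagrams.} By the one-input example, it suffices to find a positive $\eta$ such that $p=T^\top\eta$ has a unique largest entry $p_k$ and $p_k>\eta_k$.

If $T$ is not balanced, then $\max_kp_k>\max_k\eta_k$ at $\eta=u$, and hence near $u$. Since $T$ is invertible, ties in $p$ occur only on finitely many proper affine subsets of the simplex. Any nearby $\eta$ outside them works.

If $T$ is balanced, then $L^\top\one=0$ and $L_{jk}>0$ for some $j\neq k$. Take $v=\theta e_k-e_j$, with $\theta>0$ so small that $(L^\top v)_k<0$. Let $p=u+s(v-\ip{v}{\one}u)$. For small $s>0$, the vector $\eta=M^\top p=p+sL^\top v$ is a positive probability vector with $\eta_k<p_k$.
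\end{proof}

\subsection{Proof of Proposition \ref{prop ceiling}}

\begin{proof}
Let $z$ be $f(X)$ minus the average of its entries, and let $c_\star=1-\rho+\rho/K$. By \eqref{fitted},
\[
\E\ip{p}{z}=\E z_{\Yt}=(1-\rho)\E z_Y\leq(1-\rho)\E z_{\Yh}.
\]
We have $z_{\Yh}-z_j=\log(\Ph/p_j)$, and $z_{\Yh}$ is the average of these $K$ differences. Therefore
\[
\ip{p}{z}-(1-\rho)z_{\Yh}=\sum_{j\neq\Yh}\Big(\frac\rho K-p_j\Big)\log\frac{\Ph}{p_j}\geq(\Ph-c_\star)\,\psi(\Ph),\qquad\psi(c)=\log\frac{(K-1)c}{1-c}.
\]
The inequality is Jensen's: each summand is convex in $p_j$, and these $p_j$ sum to $1-\Ph$. Since $\psi$ is increasing, the right side is at least $(\Ph-c_\star)\psi(c_\star)$. Take expectations and use $\psi(c_\star)>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm cal}}

\begin{proof}
Write $p=T^\top\eta$ and $F(\eta)=\ip{p-\eta}{\log p}$. By \eqref{calibrated}, the one-input example and continuity, $T$ is safe if and only if $F(\eta)\leq0$ for all positive probability vectors $\eta$. Since $p-\eta$ sums to zero, $F$ is homogeneous of degree one, so $\eta$ need not be normalized.

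\vspace{3pt}
\noindent{\bf (a)} At $\eta=u$ we have $F=\KL(p\|u)+\KL(u\|p)$. This is positive unless $T^\top u=u$.

\vspace{3pt}
\noindent{\bf (b)} Suppose $Tv=\mu v$ with $\mu<0$ and $\|v\|=1$. Then $v\perp\one$, and $F(u+sv)=K\mu(\mu-1)s^2+O(s^3)$ is positive for small $s$. So a safe symmetric $T$, being invertible, is positive definite.

Conversely, let $T$ be positive definite. We first show that every positive vector $y$ obeys
\begin{align}
\sum_k\frac{y_k}{(Ty)_k}\leq K.\label{spread}
\end{align}
Put $x_k=y_k/(Ty)_k$. Since $T$ is symmetric with nonnegative entries,
\[
\ip{x}{Tx}=\sum_{k,j}\frac{T_{kj}y_ky_j}{(Ty)_k(Ty)_j}\leq\sum_{k,j}\frac{T_{kj}y_ky_j}{2}\Big(\frac1{(Ty)_k^2}+\frac1{(Ty)_j^2}\Big)=\ip{\one}{x}.
\]
Using $T\one=\one$, we get $0\leq\ip{x-\one}{T(x-\one)}\leq K-\ip{\one}{x}$, which is \eqref{spread}.

Now apply \eqref{spread} to $y=\eta+s\one$ for $s\geq0$. Since $Ty=p+s\one$, it reads $\sum_k(\eta_k-p_k)/(p_k+s)\leq0$. The formula $\log x=\int_0^\infty\big(\frac1{1+s}-\frac1{x+s}\big)ds$ then gives
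\[
F(\eta)=\int_0^\infty\sum_k\frac{\eta_k-p_k}{p_k+s}\,ds\leq0.
\]

\noindent{\bf (c)} Let $\varepsilon=1/e$. By assumption $T^\top=(1-\varepsilon)I+\varepsilon S$ with $S$ doubly stochastic. For $x,y>0$ define
\[
B(x,y)=(x-y)\log\big((1-\varepsilon)x+\varepsilon y\big),\qquad h(x)=x\log x-x.
\]
We claim that $B(x,y)\geq h(x)-h(y)$. Indeed, $h(x)-h(y)=(x-y)\log G$, where
\[
G=\exp\int_0^1\log\big(x+t(y-x)\big)\,dt .
\]
If $x\geq y$, then $G\leq(x+y)/2\leq(1-\varepsilon)x+\varepsilon y$. If $x<y$, superadditivity of the geometric mean gives
\[
G\geq x+(y-x)\exp\int_0^1\log t\,dt=(1-\varepsilon)x+\varepsilon y.
\]
The claim follows in both cases.

Next, $B(x,y)=(x-r)\log(r)/\varepsilon$ with $r=(1-\varepsilon)x+\varepsilon y$, so $B$ is concave in $y$. By Jensen's inequality and the claim,
\[
-\frac{F(\eta)}{\varepsilon}=\sum_kB\big(\eta_k,(S\eta)_k\big)\geq\sum_{k,j}S_{kj}B(\eta_k,\eta_j)\geq\sum_{k,j}S_{kj}\big(h(\eta_k)-h(\eta_j)\big)=0.
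\]

\noindent{\bf (d)} Take $\eta_k=k/K$. Then $p_1=\varepsilon+(1-\varepsilon)/K$, and $p_k=(k-\varepsilon)/K$ for $k\geq2$. Hence
\[
\frac{F(\eta)}{\varepsilon}=\Big(1-\frac1K\Big)\log\Big(\varepsilon+\frac{1-\varepsilon}{K}\Big)-\frac1K\sum_{k=2}^K\log\frac{k-\varepsilon}{K}.
\]
As $K\to\infty$ this tends to $\log\varepsilon+1$, which is positive for $\varepsilon>1/e$. At $K=10$ and $\varepsilon=0.45$ it equals $-0.615+0.655>0$ to three decimals.
\end{proof}

\subsection{Proof of Theorem \ref{thm sgd}}

The following facts are used here and in the next subsection. Define
\begin{align}
\sigma(z,y)=\ip{\sft(z)}{z}-(Mz)_y=\ip{\sft(z)-e_y}{Mz}-\ip{\sft(z)}{Lz}.\label{sigma}
\end{align}
By \eqref{backward}, $\OC(f)=\E\sigma(f(X),\Yt)$. Let $\OC_n(f)$ be the average of $\sigma$ over the training set.

With $p=\sft(z)$, the gradient of $\sigma$ in $z$ is $p+v-M^\top e_y$, where $v_k=p_k(\log p_k+H(p))$. Since $\|v\|\leq2H(p)\leq2\log K$, the function $\sigma$ is $(\kappa/3)$-Lipschitz in $z$. Suppose that $\phi$ is fixed, and that replacing any one training example moves the learned weights by at most $\Delta$ in expected norm. Exchanging that example with an independent test example gives
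\begin{align}
\E\OC(f)\leq\E\OC_n(f)+\kappa\Delta/3.\label{swap}
\end{align}
Finally, the cross-entropy of one example is convex, $\sqrt2$-Lipschitz and $\frac12$-smooth in $W$.

\begin{proof}
Let $G_t=(p_t-e_{\Yt_t})\phi_t(X_t)^\top$ be the stochastic gradient, so that $W_{t+1}=W_t-\gamma G_t$. As $M$ is symmetric and $\|G_t\|^2\leq2$,
\[
\ip{W_{t+1}}{MW_{t+1}}\leq\ip{W_t}{MW_t}-2\gamma\ip{G_t}{MW_t}+2\gamma^2\|M\|.
\]
The left side is nonnegative by Lemma \ref{lem flow}. Summing from $W_1=0$ gives
\begin{align}
\frac1N\sum_{t=1}^N\ip{G_t}{MW_t}\leq\gamma\|M\|.\label{balance}
\end{align}
Here $\ip{G_t}{MW_t}=\ip{p_t-e_{\Yt_t}}{Mf_t(X_t)}$. In case (a), its expectation given the past is $\OC(f_t)+\Ec(f_t)$ by \eqref{sigma}. This proves (a).

In case (b), its expectation given the past and the training set is $\OC_n(f_t)+\Ec_n(f_t)$. Run SGD with the same indices on two datasets that differ in one example. A step on a shared example is nonexpansive, since $\gamma\leq4$ and the loss is convex and $\frac12$-smooth. The differing example is drawn with probability $1/n$, and such a step adds at most $2\sqrt2\gamma$ to the distance. So $\Delta\leq3\gamma N/n$ for every iterate. Combine \eqref{swap} and \eqref{balance}.
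\end{proof}

\subsection{Proof of Theorem \ref{thm size}}

\begin{proof}
{\bf Upper bound.} Let $\hat{\mathcal L}$ be the unpenalized training loss, so that $\nabla\hat{\mathcal L}(\hat W)=-\lambda\hat W$. By \eqref{sigma} and Lemma \ref{lem flow},
\[
\OC_n(\hat f)=-\lambda\ip{\hat W}{M\hat W}-\Ec_n(\hat f)\leq-\lambda\|\hat W\|^2-\frac{\tau}{K^3}(\log K-\hat H),
\]
where $\hat H$ is the average entropy of the predictions on the training inputs. Loss minus entropy is the derivative of the loss in the scale, so $\hat{\mathcal L}(\hat W)-\hat H=-\lambda\|\hat W\|^2$.

Put $\hat J=\log K-\hat{\mathcal L}(\hat W)$. Comparison with $W=0$ gives $\hat J\geq0$, and comparison with any fixed $W$ gives $\E\hat J\geq J$. By convexity and $\|\nabla\hat{\mathcal L}(0)\|\leq1$, we also have $\hat J\leq\|\hat W\|$. Since $\tau/K^3\leq1/2$,
\[
\OC_n(\hat f)\leq-\frac{\tau}{K^3}\hat J-\frac\lambda2\|\hat W\|^2\leq-\frac{\tau}{K^3}\hat J-\frac\lambda2\hat J^2 .
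\]
If $\hat W'$ is the minimizer after one example is replaced, strong convexity gives $\lambda\|\hat W-\hat W'\|^2\leq\frac{2\sqrt2}{n}\|\hat W-\hat W'\|$. Thus $\Delta\leq3/(\lambda n)$. Now \eqref{swap} and Jensen's inequality prove (a).

\vspace{3pt}
\noindent{\bf Construction for the lower bound.} Below, $c$ and $C$ may change from line to line. Take inputs $0,1,\dots,m$ with $m=\lceil1/\lambda\rceil$ and orthonormal features. Each input $i\geq1$ has probability $1/(2m)\in[\lambda/4,\lambda/2]$ and clean posterior $u$. Its noisy posterior is also $u$. Input $0$ has probability $1/2$ and clean posterior
\[
\eta=u+\frac{\one_A-|A|u}{2K},
\]
where $A$ attains the bottleneck. Let $q=T^\top\eta$. Since $T$ is balanced, the entries of $\eta$ and $q$ are at least $1/(2K)$, and
\[
\|q-\eta\|_1=\tau/K,\qquad\|q-u\|\geq\|\eta-u\|/\|M\|\geq c.
\]
Assign the logits $\frac25(q-u)$ to input $0$ and zero to the others. By smoothness and $\lambda\leq1$, this shows that $J\geq\|q-u\|^2/10\geq c$.

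The training objective separates over the inputs. An unseen input gets the logits $w=0$. An input seen $N\geq1$ times, with label frequencies $\hat q$, gets logits $w\perp\one$ that solve
\begin{align}
\sft(w)+\mu w=\hat q,\qquad\mu=\lambda n/N.\label{atom}
\end{align}

\noindent{\bf The inputs $i\geq1$.} The over-confidence at such an input is $\ip{\sft(w)-u}{w}$, which is always nonnegative. The count $N$ is binomial with mean $\nu\in[\lambda n/4,\lambda n/2]$, and $\nu\geq1/4$. The Paley--Zygmund inequality gives $\Pro(N>\nu/2)\geq1/20$, and Markov's inequality gives $\Pro(N>40\nu)\leq1/40$. So with probability at least $1/40$ we have $\lambda n/8<N\leq20\lambda n$, and hence $\mu\in[1/20,8]$.

On this event, \eqref{atom} gives $\|w\|\leq20\sqrt2$ and $\|\hat q-u\|\leq9\|w\|$. The log-sum-exp function is strongly convex on bounded subsets of $\one^\perp$, so
\[
\ip{\sft(w)-u}{w}\geq c\|w\|^2\geq c\|\hat q-u\|^2.
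\]
Since $\E[\|\hat q-u\|^2\mid N]=(1-1/K)/N$, these inputs together contribute at least $c/(\lambda n)$ to $\E\OC(\hat f)$.

\vspace{3pt}
\noindent{\bf The input $0$.} Let $p=\sft(w)$. Monotonicity of the softmax gives $\ip{p-\eta}{w}\geq\ip{p-\eta}{\log\eta}$. So this input contributes at least
\[
-C\|\E p-\eta\|\geq-C\tau-C\|\E p-q\|.
\]
By Hoeffding's inequality, $N\geq n/4$ and $\min_k\hat q_k\geq1/(4K)$, except with probability $Ce^{-cn}\leq C/n\leq C\lambda$. On this good event $\mu\leq4\lambda$. Also $\|w\|\leq\|\log\hat q\|\leq C$, because $\log\hat q$ minimizes the unpenalized loss at this input. Hence $\|p-\hat q\|\leq C\lambda$ by \eqref{atom}.

Define $\hat q=q$ when $N=0$, so that $\E\hat q=q$. Then $\|\E p-q\|\leq\E\|p-\hat q\|\leq C\lambda$. Adding the two contributions proves (b).
\end{proof}

\subsection{Proof of Corollary \ref{cor class}}

\begin{proof}
For a noisy-calibrated classifier, let $\eta$ be as in \eqref{calibrated} and put $x_j=(1-\rho_j)\eta_j$. Then $p_j=x_j+\frac1K\sum_lo_lx_l$. So the predicted class $k$ maximizes $x$, and
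\[
\eta_k-p_k=o_kx_k-\frac1K\sum_jo_jx_j.
\]
By the one-input example, every positive $x$ occurs up to scale.

If $o_k\geq\frac1K\sum_jo_j$, the right side is nonnegative. Otherwise it is negative for $x$ close to $\one$ with a strict maximum at $k$. This proves (a). If $o_k=0$, the right side is nonpositive. Otherwise it is positive for $x$ close to $e_k$. This proves (b).

For (c), the Sherman--Morrison formula gives
\[
a_{kj}=\frac{o_k}{(1-\rho_j)(K+\sum_lo_l)}\geq0.
\]
Moreover $(T^\top\pi-\pi)_k=\frac1K\sum_j\rho_j\pi_j-\rho_k\pi_k$, which vanishes when $\pi_k\propto1/\rho_k$. Theorem \ref{thm anchor} applies.
\end{proof}

\end{document}
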